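# Gradient Descent Trains Two-layer Networks of Minimal Width to the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of neurons that gradient descent needs in order to learn a Sobolev function at the optimal rate is studied. Both layers of a width-$m$ network with activation $\max(z,0)^p$ are trained with a common step size, from random hidden weights and small output weights. For targets of smoothness $p+\frac32<s\le p+\frac{d+1}2$ in dimension $d$, it is shown that $n$ noisy samples and early stopping give squared error of order $m^{-2s/d}+n^{-2s/(2s+d)}$, with no logarithmic factor. No procedure that returns a network of the same width has a better worst-case order. The minimax rate is therefore reached with $n^{d/(2s+d)}$ neurons, the fewest possible. For $d\ge4$, the admissible ranges of $s$ cover every $s>5/2$, and a slower hidden layer extends the result to all $d\ge1$ and $s\ge1/2$. It is also proved that, for bounded labels, early stopping can be dropped at the cost of a logarithm.

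## 1 Introduction

Approximation, estimation and optimization each place a demand on the size of a neural network. For a regression function of smoothness $s$ in $d$ variables, the first two demands are well understood. The best possible squared error from $n$ samples is $n^{-2s/(2s+d)}$ [20]. Up to logarithms, it is attained by empirical risk minimizers with about $n^{d/(2s+d)}$ parameters [19, 24]. These networks are much smaller than the data set.

Much less is known about the third demand. The results just mentioned assume that a non-convex risk has been minimized. Analyses of gradient descent (GD) avoid that assumption, but they pay for it with additional neurons, whose role is to keep the dynamics close to a linear one. This leaves a basic question [15, 22]: does optimization really require more neurons than approximation does?

In this paper we show that it does not. Consider a two-layer network with activation $\max(z,0)^p$, trained by ordinary GD in both layers, and let $p+\frac32<s\le p+\frac{d+1}{2}$. For all large $m$ and $n$, with no relation imposed between them, a suitably stopped iterate has squared error

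$$O\big(m^{-2s/d}+n^{-2s/(2s+d)}\big).$$

The first term is the best that any width-$m$ network can achieve, and the second is the best that any estimator can achieve. For rougher targets we obtain the same bound when the hidden layer is trained more slowly, and we give a sufficient width when it is not.

Minimal width has a further consequence. Such a network is too small to overfit seriously. One may therefore run GD for arbitrarily long, keep the iterate with the lowest training error, and lose only a logarithmic factor.

The proof compares the network with the random feature model obtained by freezing its hidden layer. At minimal width there is no spectral gap, and an absolute bound on the change of the tangent kernel is too crude. We use instead that moving one neuron has almost the same effect as changing the output weights of its neighbors. This makes the motion of the hidden layer small *relative to the frozen kernel*, down to the finest scale that has to be learned.

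### 1.1 Related work

Nearly minimax rates for empirical risk minimization were proved by Schmidt-Hieber [19] for deep networks and by Yang and Zhou [24] for shallow ones. Nagler [14] removed the logarithmic factors for suitable ReLU network classes. These works do not analyze training.

Rates for gradient methods on heavily over-parametrized networks appear in [10, 12, 16], and deep ReLU networks are treated in [25]. The closest result on width is that of Nguyen and Mücke [15], for smooth activations. With source exponent $r$ and capacity exponent $b$, they reach the optimal rate with $n^{\max(2r,\,3-4r)/(2r+b)}$ neurons, up to logarithms. Whenever $b<1$, this exceeds the effective dimension $n^{b/(2r+b)}$ by a power of $n$. Our width equals the effective dimension. Braun et al. [3] obtain the rate $n^{-1/2}$, up to logarithms, with about $\sqrt n$ sigmoid neurons under a Fourier condition. They also exploit the slow motion of the hidden weights.

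Gentile and Welper [6] and Welper [22] prove approximation rates for gradient flow on the population risk. As noted in [22], the error bounds fall short of the classical order $m^{-s/d}$. The case $n=\infty$ of our result attains that order.

For frozen features, it is known that the effective dimension times a logarithm suffices under suitable sampling [2, 18]. Liu, Mao and Xu [13] prove the approximation order $m^{-s/d}$ for well-distributed fixed weights, and lose a logarithm for random weights. Lemma 1 removes this loss in expectation. It uses repeated Monte Carlo correction, in the spirit of Krieg [11].

We take two techniques from E, Ma and Wu [5]. One is the comparison, under small output initialization, between GD for the network and GD for its random feature model. The other is the Lyapunov function in Proposition 3.1. For targets in the associated kernel space with a bounded coefficient function, they obtain risk $n^{-1/2}$ at width $n^{7/8}$. In the present notation, Corollary 4.2 gives $n^{-(d+3)/(2d+3)}$ at width $n^{d/(2d+3)}$ for such targets, when $d\ge3$ and Assumption 1 holds.

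## 2 Preliminaries

Let $\mathbb S^d$ be the unit sphere of $\mathbb R^{d+1}$, let $\pi$ be its uniform distribution, and write $\hat x=x/|x|$. A cap of radius $h$ consists of the points of $\mathbb S^d$ within Euclidean distance $h$ of a given one. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Sobolev norms on the sphere are $\|g\|_{H^t}=\|(I-\Delta)^{t/2}g\|_\pi$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,p,s$ and the number $Q$ in Assumption 1.

### 2.1 Problem setup

We observe independent copies $(x_i,y_i)$, $1\le i\le n$, of a pair with $x\sim\mu$ and $y=f^*(x)+\xi$. Fix an integer $p\ge1$. The network is

$$f(x;a,W)=\sum_{k=1}^m a_k\,\sigma(w_k\cdot x),\qquad \sigma(z)=\max(z,0)^p,\qquad \sigma'(0)=0 .$$

The case $p=1$ is the ReLU. Let $\langle g,g'\rangle_n=\frac1n\sum_i g(x_i)g'(x_i)$, with norm $\|\cdot\|_n$. We use the same notation for vectors of values such as $y$ and $\xi$. We also allow $n=\infty$. In that case $\langle\cdot,\cdot\rangle_n$ is the inner product of $L^2(\mu)$ and $\xi=0$.

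**Gradient descent.** Time runs over $t\in\{0,\eta,2\eta,\dots\}$. Put $f_t=f(\cdot;a_t,W_t)$ and $r_t=f_t-y$. The updates for the loss $\frac12\|f-y\|_n^2$ are

$$\begin{aligned}a_{k,t+\eta}&=a_{k,t}-\eta\,\langle r_t,\sigma(w_{k,t}\cdot x)\rangle_n,\\ w_{k,t+\eta}&=w_{k,t}-\kappa\eta\,a_{k,t}\,\langle r_t,\sigma'(w_{k,t}\cdot x)\,x\rangle_n .\end{aligned}\tag{1}$$

Any step size $0<\eta\le\tau:=1/(4^pm)$ is allowed. The number $\kappa\in[0,1]$ is the relative speed of the hidden layer. Ordinary GD is the case $\kappa=1$.

**Initialization.** The vectors $w_k=w_{k,0}$ are drawn independently from $\pi$, independently of the data. The output weights are arbitrary subject to $|a_0|^2\le Q/m$. Examples are $a_0=0$ and $a_{k,0}=\pm1/m$.

### 2.2 Assumption on the data

Put

$$\gamma=p+\frac{d+1}2,\qquad \mathcal J=\{j\ge0:\ j\le p\ \text{ or }\ j-p\text{ is odd}\}.$$

The operator $\mathcal T\alpha(x)=\int\alpha(w)\sigma(w\cdot x)\,d\pi(w)$ multiplies spherical harmonics of degree $j$ by a number $\hat\sigma_j$. It is known [1, Appendix D] that

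$$|\hat\sigma_j|\asymp(1+j)^{-\gamma}\quad(j\in\mathcal J),\qquad \hat\sigma_j=0\quad(j\notin\mathcal J).\tag{2}$$

**Assumption 1.** There are $Q\ge1$ and $0<s\le\gamma$ for which the following hold.

1. Almost surely $1\le|x|\le2$. The law $\hat\mu$ of $\hat x$ has density at most $Q$ with respect to $\pi$. Every cap of radius $h\le1$ centered in the support of $\hat\mu$ has $\hat\mu$-measure at least $h^d/Q$.
2. The noise satisfies $\mathbb E[e^{z\xi}\mid x]\le e^{Qz^2}$ for all real $z$.
3. The target $f^*$ is positively homogeneous of degree $p$. Its restriction to $\mathbb S^d$ contains only degrees in $\mathcal J$, and $\|f^*\|_{H^s}\le Q$.

**Remark 1.** This includes ordinary regression by networks with trained biases. Let $z$ have a density bounded above and below on a Lipschitz domain $\Omega$ in the unit ball of $\mathbb R^d$, and put $x=(z,1)$. Extend any $F\in H^s(\Omega)$ to a compactly supported function in $H^s(\mathbb R^d)$. Define $f^*(x',x_{d+1})=x_{d+1}^pF(x'/x_{d+1})$ for $x_{d+1}>0$. This function vanishes near the equator, and we extend it by $f^*(-x)=(-1)^{p+1}f^*(x)$. Then Assumption 1 holds, with no parity condition on $F$.

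### 2.3 The random feature model

Fix a resolution $L\ge2$ such that

$$m\ge L^d,\qquad n\ge L^{2s+d}.\tag{3}$$

The stopping time $T$ is the smallest multiple of $\eta$ that is at least $L^{2\gamma}/m$. Thus $T\ge\tau$ and $mT\asymp L^{2\gamma}$. An event holds *with high probability* if its probability tends to one as $L\to\infty$, uniformly over the admissible $m,n,\eta$ and data distributions.

For $b\in\mathbb R^m$ let $\Phi b=f(\cdot;b,W_0)$. Let $\Phi^*$ be the adjoint with respect to $\langle\cdot,\cdot\rangle_n$, and define

$$A=\Phi\Phi^*,\qquad B=(A+T^{-1})^{1/2},\qquad S_t=(I-\eta A)^{t/\eta}.$$

The random feature model is the iteration (1) with $\kappa=0$ and the same initialization. We mark its iterates with a tilde, so that $\tilde r_t=S_tr_0$.

The spectrum of $A$ lies in $[0,1/\tau]$. On this interval $\lambda(1-\eta\lambda)^{t/\eta}\le\min(1/\tau,1/t)\le2/(t+\tau)$. Hence

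$$\|B^2S_t\|\le\frac5{t+\tau}\qquad(0\le t\le2T).\tag{4}$$

The cost of imitating a function with the frozen features is measured by the seminorm

$$\|g\|_*^2=\min_{b\in\mathbb R^m}\Big\{\|g-\Phi b\|_n^2+\|g-\Phi b\|_\mu^2+\frac{|b|^2}T\Big\}.$$

Without the middle term, the minimum equals $T^{-1}\|B^{-1}g\|_n^2$, by the formula for ridge regression. Therefore

$$\|B^{-1}g\|_n\le\sqrt T\,\|g\|_*,\qquad \|\Phi b\|_*\le\frac{|b|}{\sqrt T}.\tag{5}$$

## 3 Analysis of the gradient descent dynamics

Assumption 1 and condition (3) are in force throughout this section.

### 3.1 Properties of the initialization

The four lemmas below are proved in Appendices A–D. The first provides a good set of output weights.

**Lemma 1.** There is $a^*\in\mathbb R^m$, depending only on $W_0$, $f^*$ and $L$, such that $e^*=\Phi a^*-f^*$ satisfies

$$\mathbb E\big[\|e^*\|_\mu^2+|a^*|^2/T\big]\lesssim L^{-2s}.$$

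Next consider the derivatives of a neuron with respect to its hidden weight:

$$\psi_{w,v}(x)=\sigma'(w\cdot x)\,(v\cdot x),\qquad \Psi=\{\psi_{w,v}:\ \tfrac12\le|w|\le\tfrac32,\ |v|=1\}.$$

**Lemma 2.** Let $\chi^2=1+L^{d+2}(\log L)^{4p}/m$. With high probability, $\|\psi\|_*\le\chi/\sqrt T$ for every $\psi\in\Psi$.

The third lemma passes from the sample to the population.

**Lemma 3.** With high probability, $\|g\|_\mu\lesssim\|g\|_n+\|g\|_*$ for every square-integrable function $g$.

The last one controls the noise.

**Lemma 4.** Let $\nu=\|A^{1/2}B^{-1}\xi\|_n$ and $\xi^\circ=(I+TA)^{-1}\xi$. Then $\mathbb E\nu^2\lesssim L^{-2s}$, and with high probability

$$\sup_{\psi\in\Psi}|\langle\xi^\circ,\psi\rangle_n|\le\frac{\chi L^{-s}}{\sqrt T}.$$

Let $\mathcal E$ be the intersection of the events in Lemmas 2–4. We collect the remaining random quantities in

$$Z^2=L^{-2s}+\nu^2+\|e^*\|_\mu^2+\|e^*\|_n^2+|\langle e^*,\xi\rangle_n|+\frac{|a_0|^2+|a^*|^2}T .$$

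Since $e^*$ is independent of the sample, $\mathbb E\|e^*\|_n^2=\mathbb E\|e^*\|_\mu^2$ and $\mathbb E\langle e^*,\xi\rangle_n^2\lesssim L^{-2s}/n\le L^{-4s}$. Also $|a_0|^2/T\le QL^{-2\gamma}$. Consequently

$$\mathbb EZ^2\lesssim L^{-2s}.\tag{6}$$

### 3.2 Gradient descent for the random feature model

A residual $q$ affects the dynamics only through its correlations with the features and their derivatives. We therefore measure it by the seminorm

$$[q]=\max\Big\{|\Phi^*q|,\ \chi^{-1}\sup_{\psi\in\Psi}|\langle q,\psi\rangle_n|\Big\}.$$

On $\mathcal E$, Lemma 2 and (5) give $\|B^{-1}\psi\|_n\le\chi$. Hence

$$[q]\le\|Bq\|_n .\tag{7}$$

**Proposition 3.1.** Let $b=\tilde a_T-a^*$. On $\mathcal E$ we have

$$\|\Phi b\|_n^2+\frac{|b|^2}T\lesssim Z^2,\qquad \|\tilde r_T\|_n^2\le\|\xi\|_n^2+CZ^2.\tag{8}$$

Moreover, there is a constant $C_1\ge1$ such that $D=C_1\sqrt T\,Z$ satisfies

$$|a_0|\le D,\qquad[\tilde r_t]\le\frac D{t+\tau}\qquad(0\le t\le2T).\tag{9}$$

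*Proof.* The function $R(a)=\frac12\|\Phi a-y\|_n^2$ is convex, and its gradient is $(1/\eta)$-Lipschitz. Hence

$$R(\tilde a_{t+\eta})\le R(\tilde a_t)-\frac\eta2|\nabla R(\tilde a_t)|^2\le R(a^*)+\frac{|\tilde a_t-a^*|^2-|\tilde a_{t+\eta}-a^*|^2}{2\eta}.$$

It follows that the Lyapunov function $t\,(R(\tilde a_t)-R(a^*))+\frac12|\tilde a_t-a^*|^2$, used in continuous time in [5], is non-increasing. At time $T$ this gives

$$\|\tilde r_T\|_n^2+\frac{|b|^2}T\le\|e^*-\xi\|_n^2+\frac{|a_0-a^*|^2}T,\tag{10}$$

which implies the second bound in (8).

Put $X^2=\|\Phi b\|_n^2+|b|^2/T$. Since $\Phi(\Phi^*\Phi+T^{-1})^{-1}\Phi^*=AB^{-2}$, the Cauchy–Schwarz inequality gives $|\langle\Phi b,\xi\rangle_n|\le\nu X$. Substituting $\tilde r_T=\Phi b+e^*-\xi$ into (10), we get

$$X^2\le2X(\|e^*\|_n+\nu)+2Z^2.$$

Thus $X\lesssim Z$.

For (9), write $r_0=q-\xi$ with $q=\Phi(a_0-a^*)+e^*$. By (5), $\|B^{-1}q\|_n\lesssim\sqrt T Z$. By (4) and (7),

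$$[S_tq]\le\|B^2S_t\|\,\|B^{-1}q\|_n\lesssim\frac{\sqrt TZ}{t+\tau}.$$

Next split $S_t\xi=\xi^\circ+(S_t-(I+TA)^{-1})\xi$. We have $|\Phi^*\xi^\circ|\le\nu/\sqrt T$, so Lemma 4 yields

$$[\xi^\circ]\le\frac Z{\sqrt T}\le\frac{3\sqrt TZ}{t+\tau}.$$

For the other part, every $\lambda\in[0,1/\tau]$ satisfies

$$(\lambda+T^{-1})\,\Big|(1-\eta\lambda)^{t/\eta}-\frac1{1+T\lambda}\Big|\le\frac{12\sqrt{T\lambda}}{t+\tau}.$$

Indeed, when $T\lambda\le1$, both terms inside the absolute value lie in $[1-2T\lambda,1]$. When $T\lambda\ge1$, the estimate behind (4) bounds the left side by $8/(t+\tau)$. By the spectral theorem,

$$\|B(S_t-(I+TA)^{-1})\xi\|_n\le\frac{12\sqrt T\,\nu}{t+\tau}.$$

Applying (7) and adding the three contributions proves (9). ∎

### 3.3 Gradient descent near the initialization

We now let the hidden layer move. Define

$$\ell=1+\log(1+T/\tau),\qquad \omega=25\,\kappa\chi^2D^2\ell^2 .$$

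Note that $\ell\lesssim\log L$. All sums over $u$ below run over nonnegative multiples of $\eta$. For $t\le T$,

$$\eta\sum_{u<t}\frac1{u+\tau}\le\ell,\qquad \eta\sum_{u<t}\frac1{(t-\eta-u+\tau)(u+\tau)}\le\frac{2\ell}{t+\tau}.\tag{11}$$

The second inequality follows from the first by partial fractions and $\eta\le\tau$.

**Theorem 3.2.** Suppose that $\mathcal E$ holds and $80\omega\ell\le1$. Then

$$\|f_T-\tilde f_T\|_n+\|f_T-\tilde f_T\|_*\lesssim\omega\ell^2Z,\qquad \|r_T\|_n^2\le\|\tilde r_T\|_n^2+C\omega\ell Z^2 .$$

*Proof.* We show by induction that, for $t\le T$,

$$|a_t|\le5D\ell,\qquad \chi|W_t-W_0|\le\omega,\qquad [r_t]\le\frac{2D}{t+\tau}.\tag{12}$$

At $t=0$ this follows from (9). Assume (12) at all times $u<t$.

We first bound the parameters. Write $\Phi_ub=f(\cdot;b,W_u)$ and $E_u=\Phi_u-\Phi$. If $w\ne w'$ both lie within distance $\frac12$ of a unit vector and $v=(w'-w)/|w'-w|$, then

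$$\sigma(w'\cdot x)-\sigma(w\cdot x)=|w'-w|\int_0^1\psi_{w+\theta(w'-w),\,v}(x)\,d\theta,\tag{13}$$

and every integrand belongs to $\Psi$. This applies to the iterates, because $\chi\ge1$ and $\omega\le\frac12$. For every $q$ we obtain

$$|E_u^*q|\le\chi|W_u-W_0|\,[q]\le\omega[q],\qquad |\Phi_u^*q|\le2[q].\tag{14}$$

The updates (1) therefore satisfy

$$|a_{u+\eta}-a_u|\le2\eta[r_u],\qquad |W_{u+\eta}-W_u|\le\kappa\eta\chi\,|a_u|\,[r_u].\tag{15}$$

Summing with (11) gives $|a_t|\le D+4D\ell$ and $\chi|W_t-W_0|\le10\kappa\chi^2D^2\ell^2$. These prove the first two claims of (12) at time $t$. In particular, (14) also holds at time $t$.

We next bound the residual. From $r_{u+\eta}-r_u=\Phi_{u+\eta}(a_{u+\eta}-a_u)+(\Phi_{u+\eta}-\Phi_u)a_u$ we get the exact recursion

$$r_{u+\eta}=(I-\eta A)r_u+\eta F_u,$$

where

$$F_u=-\Phi E_u^*r_u-E_{u+\eta}\Phi_u^*r_u+\eta^{-1}(\Phi_{u+\eta}-\Phi_u)a_u .$$

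Apply (14) to the first two terms, and (13) and (15) to the third. For every $q$,

$$|\langle q,F_u\rangle_n|\le\big(\omega+2\omega+\kappa\chi^2|a_u|^2\big)[q][r_u]\le4\omega[q][r_u].\tag{16}$$

By (7) and duality, $\|B^{-1}F_u\|_n\le4\omega[r_u]$. The difference $z_t=r_t-\tilde r_t$ is given by

$$z_t=\eta\sum_{u<t}S_{t-\eta-u}F_u.\tag{17}$$

Using (4) and (11), we find

$$[z_t]\le\|Bz_t\|_n\le\eta\sum_{u<t}\frac5{t-\eta-u+\tau}\cdot\frac{8\omega D}{u+\tau}\le\frac{80\omega\ell D}{t+\tau}.\tag{18}$$

Together with (9), this proves the last claim of (12) and closes the induction.

It remains to draw the conclusions. Since $\|B^{-1}\|\le\sqrt T$, inequality (18) gives

$$\|f_T-\tilde f_T\|_n=\|z_T\|_n\le\frac{80\omega\ell D}{\sqrt T}.$$

Also $a_T-\tilde a_T=-\eta\sum_{u<T}(\Phi^*z_u+E_u^*r_u)$. By (11), (14) and (18), this vector has norm $\lesssim\omega\ell^2D$. Now $f_T-\tilde f_T=\Phi(a_T-\tilde a_T)+E_Ta_T$, so (5), (13) and Lemma 2 give

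$$\|f_T-\tilde f_T\|_*\le\frac{|a_T-\tilde a_T|+\chi|W_T-W_0|\,|a_T|}{\sqrt T}\lesssim\frac{\omega\ell^2D}{\sqrt T}.$$

Finally, $S_{T-\eta-u}\tilde r_T=\tilde r_{2T-\eta-u}$. Hence (9), (16) and (17) yield

$$|\langle\tilde r_T,z_T\rangle_n|\le\eta\sum_{u<T}4\omega\cdot\frac DT\cdot\frac{2D}{u+\tau}\le\frac{8\omega\ell D^2}T.$$

Expanding $\|\tilde r_T+z_T\|_n^2$ and recalling that $D=C_1\sqrt TZ$ finishes the proof. ∎

## 4 Analysis of the error

### 4.1 Optimization and generalization results

**Theorem 4.1.** Let Assumption 1 hold with $p-\frac12\le s\le\gamma$, and let $\varepsilon>0$ and $\delta\in(0,1)$. There is $L_0=L_0(d,p,s,Q,\varepsilon,\delta)$ with the following property. If $L\ge L_0$ and

$$n\ge L^{2s+d},\qquad m\ge L^d,\qquad m\ge\sqrt\kappa\,L^{d+p+\frac32-s+\varepsilon},\tag{19}$$

then with probability at least $1-\delta$,

$$\|f_T-f^*\|_\mu^2\le\frac C\delta L^{-2s},\qquad \|f_T-y\|_n^2\le\|f^*-y\|_n^2+\frac C\delta L^{-2s}.$$

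*Proof.* By (6) and Markov's inequality, for large $L$ we have both $\mathcal E$ and $Z^2\lesssim L^{-2s}/\delta$ with probability at least $1-\delta$. Put $\zeta=\sqrt\kappa\,L^{d+p+3/2-s}/m$, so that $\zeta\le L^{-\varepsilon}$. Then

$$\omega\lesssim\frac{(\log L)^{4p+2}}\delta\,\kappa\Big(1+\frac{L^{d+2}}m\Big)\frac{L^{2\gamma-2s}}m=\frac{(\log L)^{4p+2}}\delta\Big(\sqrt\kappa\,L^{p-\frac12-s}\zeta+\zeta^2\Big).$$

The last bracket is at most $2L^{-\varepsilon}$. Thus $80\omega\ell^2\le1$ for large $L$, and Theorem 3.2 applies. Together with (8), it gives the bound on the training error.

For the population error, write

$$f_T-f^*=(f_T-\tilde f_T)+\Phi(\tilde a_T-a^*)+e^*.$$

Each term is $\lesssim Z$ in both $\|\cdot\|_n$ and $\|\cdot\|_*$. This follows from Theorem 3.2 for the first term, from (5) and (8) for the second, and from the definition of $Z$ for the third. Lemma 3 now gives $\|f_T-f^*\|_\mu\lesssim Z$. ∎

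**Corollary 4.2 (Minimal width).** Let Assumption 1 hold, and suppose that either

1. $\kappa=1$ and $p+\frac32<s\le\gamma$, or
2. $\kappa\le m^{-5/d}$ and $p-\frac12\le s\le\gamma$.

Take $L=\min\{m^{1/d},n^{1/(2s+d)}\}$. For all sufficiently large $m$ and $n\le\infty$, with probability at least $1-\delta$,

$$\|f_T-f^*\|_\mu^2\le\frac C\delta\Big(m^{-2s/d}+n^{-2s/(2s+d)}\Big).$$

*Proof.* Condition (19) holds with $\varepsilon=s-p-\frac32$ in the first case and with $\varepsilon=\frac12$ in the second. ∎

**Remark 2.** When $d\ge4$, the intervals in the first case cover $(5/2,\infty)$ as $p$ varies. For the ReLU the interval is $\frac52<s\le\frac{d+3}2$. With $\eta=\tau$, the number of iterations is of order $L^{d+2p+1}$, which is $o(n)$ in this case. The intervals in the second case cover $[1/2,\infty)$ in every dimension.

**Remark 3.** By homogeneity, a relative speed $\kappa$ is equivalent to ordinary GD with hidden weights initialized on the sphere of radius $\kappa^{-1/(2p+2)}$, after rescaling the output weights and the step size. For the ReLU at unit radius and $\frac12\le s\le\frac52$, Theorem 4.1 still gives the minimax rate at width $n^{(d+5/2-s+\varepsilon)/(2s+d)}$. For $s>5/6$ and small $\varepsilon$, this is less than $n$.

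### 4.2 Optimality of the width

The next bound holds for arbitrary weights, however they are computed. Its proof adapts the fooling functions used for cubature on the sphere [9].

**Theorem 4.3.** Let $0<s\le\gamma$. For every $m$ there is a target $f^*$ satisfying part 3 of Assumption 1 such that

$$\inf_{a,W}\|f(\cdot;a,W)-f^*\|_\pi^2\gtrsim m^{-2s/d}.$$

*Proof.* Choose $2m$ antipodal pairs of caps of radius $h\asymp m^{-1/d}$, with all caps disjoint. On the $i$-th pair place a rescaled smooth bump $U_i$ of height one and parity $(-1)^{p+1}$. Then $\|U_i\|_\pi^2\asymp h^d$ and $\|U_i\|_{H^1}^2\asymp h^{d-2}$. Every sum of distinct $U_i$ has $H^t$ norm $O(h^{-t})$, for each fixed $t\ge0$. This is immediate for even integers $t$ and follows for other $t$ by interpolation.

Let $q=\lceil\gamma/2\rceil$. For $J\subset\{1,\dots,2m\}$ define

$$V_J=h^{2q}(I-\Delta)^q\sum_{i\in J}U_i ,$$

and write $V$ when $J$ is the whole index set. The function $V_J$ is supported on the pairs indexed by $J$, and $\|V_J\|_{H^t}\lesssim h^{-t}$ for $|t|\le\gamma$. The interpolation inequality

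$$\|U_i\|_{H^1}\le\|U_i\|_\pi^{1-1/(2q)}\|U_i\|_{H^{2q}}^{1/(2q)}$$

and the disjointness of the supports give $\|V_J\|_\pi^2\gtrsim|J|h^d$.

Set $f^*=c\,h^{s-\gamma}\mathcal TV$. By (2), $\|f^*\|_{H^s}\le1$ when $c$ is small enough.

Given a network, let $J$ index the pairs that contain none of the directions $\hat w_k$ of its nonzero hidden weights. Then $|J|\ge m$. By parity and (2), there is $g$ with $\mathcal Tg=V_J$ and $\|g\|_\pi\lesssim h^{-\gamma}$. For $w_k\ne0$,

$$\langle g,\sigma(w_k\cdot x)\rangle_\pi=|w_k|^pV_J(\hat w_k)=0,$$

so the network is orthogonal to $g$. On the other hand,

$$\langle f^*,g\rangle_\pi=c\,h^{s-\gamma}\|V_J\|_\pi^2\gtrsim h^{s-\gamma}.$$

The distance from the network to $f^*$ is therefore at least $\langle f^*,g\rangle_\pi/\|g\|_\pi\gtrsim h^s$. ∎

**Remark 4.** Take $\mu=\pi$ and Gaussian noise. The classical minimax bound [20], applied to targets supported on one antipodal pair of caps, shows that the term $n^{-2s/(2s+d)}$ is also unavoidable. So no estimator with values in width-$m$ networks improves on the order in Corollary 4.2. In particular, a width of order $n^{d/(2s+d)}$ is both necessary and sufficient for the minimax rate. On the domains of Remark 1, the lower bound in $m$ is known up to logarithms [13].

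### 4.3 Training without early stopping

Write $\bar f=\max(-Q,\min(f,Q))$.

**Theorem 4.4.** In the setting of Theorem 4.1, assume also that $n<\infty$ and $|y|\le Q$. With probability at least $1-2\delta$, every width-$m$ network $f$ with $\|f-y\|_n\le\|f_T-y\|_n$ satisfies

$$\|\bar f-f^*\|_\mu^2\lesssim\frac{L^{-2s}}\delta+\frac{m\log n}n .$$

*Proof.* We use the following form of [7, Theorem 11.4]. Let $\mathcal G$ be a class of functions bounded by $Q$. Suppose that on any $n$ points it has an empirical $L^1$ cover of radius $1/(40Qn)$ with at most $N$ elements. Then, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy

$$\|g-f^*\|_\mu^2\le2\big(\|g-y\|_n^2-\|f^*-y\|_n^2\big)+\frac{C\log(14N/\delta)}n .\tag{20}$$

Let $\mathcal G$ consist of the clipped networks. On $n$ points there are at most $(n+1)^{(d+1)m}$ activation patterns. For a fixed pattern, each $f(x_i)$ is a polynomial of degree at most $p+1$ in the $(d+2)m$ parameters.

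Compare these polynomials with a grid of $O(n)$ thresholds in $[-Q,Q]$ whose spacing is below the covering radius. By Warren's bound [21], the resulting $O(n^2)$ polynomials have at most $(Cn^2)^{(d+2)m}$ sign patterns. Choosing one network for each realized pair of activation and sign patterns gives a cover. Hence $\log N\lesssim m\log n$.

Clipping does not increase the training error. The claim follows from (20) and the second bound in Theorem 4.1. ∎

**Corollary 4.5.** In either case of Corollary 4.2, let $|y|\le Q$ and $m=\lceil(n/\log n)^{d/(2s+d)}\rceil$. Let $g_t$ be an iterate with the lowest training error up to time $t$. For large $n$, with probability at least $1-2\delta$,

$$\sup_{t\ge T}\|\bar g_t-f^*\|_\mu^2\le\frac C\delta\Big(\frac{\log n}n\Big)^{2s/(2s+d)}.$$

*Proof.* Apply Theorem 4.4 with $L=m^{1/d}$. ∎

**Remark 5.** Nothing is assumed about the hidden weights after time $T$, and they may move arbitrarily far. The small width is what makes this possible. By contrast, interpolation with the ReLU tangent kernel is inconsistent for noisy data in fixed dimension [8].

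## 5 Conclusion

For the smoothness ranges considered here, three facts have been established.

1. GD on both layers achieves the optimal joint dependence on width and sample size, up to a constant.
2. The minimax rate is reached at the width that approximation alone requires.
3. At essentially that width, with bounded labels and clipped outputs, the iterate with the lowest training error stays within a logarithm of the minimax rate however long training continues.

The analysis has limits. Its constants depend on the dimension, and it requires small initial output weights. Up to time $T$ the network follows its random feature model, so the results do not demonstrate any benefit of feature learning.

For unit-radius initialization, equal step sizes and $s\le p+\frac32$, our sufficient width exceeds the minimal one. We do not know whether this gap is real. Closing it may require an analysis in which neurons travel farther than the spacing between them.

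## A Proof of Lemma 1

Truncate the harmonic expansion of $f^*$ at degree $L$. By (2), this gives a spherical polynomial $\alpha_0$ with

$$\|f^*-\mathcal T\alpha_0\|_\pi\lesssim L^{-s},\qquad \|\alpha_0\|_\pi\lesssim L^{\gamma-s}.\tag{21}$$

We discretize $\alpha_0$ by Monte Carlo, and then repeatedly correct the low frequencies of the error with fresh neurons.

Let $K=\lfloor\log_2(m+1)\rfloor-1$. Choose disjoint groups $G_0,\dots,G_K$ of neurons with sizes $m_i=2^{K-i}$, so that $m_0\ge m/4$. Put $\theta=2^{-2-2\gamma/d}$. Let $P_i$ project onto the harmonics of degree less than $j_i$, where $j_i\ge0$ is maximal subject to $\operatorname{rank}P_i\le\theta m_i$. Then $(1+j_i)^d\gtrsim m_i$ and $P_K=0$.

Define recursively

$$a_k^*=\frac{\alpha_i(w_k)}{m_i}\quad(k\in G_i),\qquad \rho_i=\alpha_i\,\pi-\sum_{k\in G_i}a_k^*\delta_{w_k},\qquad \alpha_{i+1}=P_i\rho_i .$$

Unused neurons receive weight zero. The operators $P_i$ and $\mathcal T$ act on signed measures through their harmonic coefficients. Since $\alpha_{K+1}=0$, telescoping gives

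$$\mathcal T\alpha_0-\Phi a^*=\sum_{i=0}^K\mathcal T(I-P_i)\rho_i.\tag{22}$$

Let $(Y_{jl})_{l\le N_j}$ be an orthonormal basis of the harmonics of degree $j$. The addition formula states that $\sum_lY_{jl}^2\equiv N_j$, and $N_j\lesssim(1+j)^{d-1}$. The function $\alpha_i$ is independent of the neurons in $G_i$. Conditionally on $\alpha_i$, each coefficient of $\rho_i$ is thus a centered average of independent terms, and

$$\mathbb E\sum_l\Big(\int Y_{jl}\,d\rho_i\Big)^2\le\frac{N_j}{m_i}\,\mathbb E\|\alpha_i\|_\pi^2 .$$

Summing over $j<j_i$ and iterating gives $\mathbb E\|\alpha_i\|_\pi^2\le\theta^i\|\alpha_0\|_\pi^2$. Summing over $j\ge j_i$ with weights $\hat\sigma_j^2$ gives

$$\mathbb E\|\mathcal T(I-P_i)\rho_i\|_\pi^2\lesssim\frac{(1+j_i)^{d-2\gamma}}{m_i}\,\theta^i\|\alpha_0\|_\pi^2\lesssim4^{-i}m^{-2\gamma/d}\|\alpha_0\|_\pi^2 .$$

By (22) and Minkowski's inequality, $\mathbb E\|\mathcal T\alpha_0-\Phi a^*\|_\pi^2\lesssim m^{-2\gamma/d}\|\alpha_0\|_\pi^2$. Moreover,

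$$\mathbb E|a^*|^2\le\sum_i\frac{\theta^i}{m_i}\|\alpha_0\|_\pi^2\lesssim\frac{\|\alpha_0\|_\pi^2}m .$$

Now use (21), $m\ge L^d$ and $mT\ge L^{2\gamma}$. Finally, $\|g\|_\mu^2\le4^pQ\|g\|_\pi^2$ for every $g$ that is positively homogeneous of degree $p$. ∎

## B Proof of Lemma 2

Let $h=(\log L)^2/L$, and let $c_0\in(0,1]$ be a constant to be chosen below. With high probability, the following hold simultaneously for all $u\in\mathbb S^d$.

- **(a)** The cap of radius $c_0h$ around $u$ contains at least $c\,mh^d$ of the $w_k$.
- **(b)** At most $Cmh$ of the $w_k$ satisfy $|w_k\cdot u|\le h$.
- **(c)** The set $\{x:|\hat x\cdot u|\le h\}$ has measure at most $Ch$ under both $\mu$ and the empirical distribution.

To see this, take a net of the sphere with mesh $c_0h/2$ and $O(L^d)$ points. It suffices to consider caps of half the radius and slabs of twice the width at the net points. Each of $mh^d$, $mh$ and $nh$ is at least $(\log L)^2$. By Chernoff's inequality, each count fails with probability at most $e^{-c(\log L)^2}$, and a union bound applies.

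We now use local polynomial reproduction, a standard device in scattered data approximation [23]. By homogeneity we may assume that $|w|=1$. Parametrize a neighborhood of $w$ by

$$u(z)=\frac{w+hz}{|w+hz|},\qquad z\in w^\perp\cong\mathbb R^d,\quad|z|\le1.$$

All these points lie within distance $h$ of $w$. If $P$ is a homogeneous polynomial of degree $p$, then $G(z)=P(w+hz)$ has degree at most $p$, and

$$G(z)=|w+hz|^pP(u(z)),\qquad v\cdot\nabla P(w)=p\,(v\cdot w)\,G(0)+h^{-1}v^\perp\cdot\nabla G(0).\tag{23}$$

Here $v^\perp$ is the projection of $v$ onto $w^\perp$.

Fix points $z_1,\dots,z_N$ in the open unit ball on which interpolation by polynomials of degree at most $p$ is uniquely solvable. By continuity, the interpolation matrix keeps a uniformly bounded inverse when the points vary in small disjoint balls. Choose $c_0$ so that the image of each ball under $u$ contains a cap of radius $c_0h$.

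By (a), we can form $M\gtrsim mh^d$ disjoint $N$-tuples of neurons, each with one neuron in every image. By (23), each tuple represents the functional $P\mapsto v\cdot\nabla P(w)$ with coefficients $O(1/h)$. Averaging over the tuples gives a vector $b$, supported on neurons within distance $h$ of $w$, such that for all such $P$,

$$\sum_kb_kP(w_k)=v\cdot\nabla P(w),\qquad \sum_k|b_k|\lesssim\frac1h,\qquad |b|^2\lesssim\frac1{mh^{d+2}}.$$

If $w\cdot\hat x>h$, all these neurons are active at $x$. Taking $P(u)=(u\cdot x)^p$ then shows that $\Phi b(x)=\psi_{w,v}(x)$. If $w\cdot\hat x<-h$, both functions vanish. On the remaining slab both are $O(h^{p-1})$. By (c),

$$T\|\psi_{w,v}\|_*^2\lesssim Th^{2p-1}+\frac1{mh^{d+2}}\lesssim\frac{L^{d+2}(\log L)^{4p-2}}m .$$

For large $L$, this implies $T\|\psi_{w,v}\|_*^2\le\chi^2$. ∎

## C Proof of Lemma 3

Keep $h$ as in Appendix B, and condition on weights that satisfy (b). Let $u$ lie in the support of $\hat\mu$, and let $\mathcal C$ be the cap of radius $h$ around $u$.

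A neuron with $|w_k\cdot u|>h$ does not switch on or off within $\mathcal C$. Hence $\Phi b=P+R$ on $\mathcal C$, where $P$ is a homogeneous polynomial of degree $p$ and $R$ collects the other neurons. By (b) and the Cauchy–Schwarz inequality,

$$\sup_{\mathcal C}R^2\lesssim h^{2p+1}m|b|^2.$$

In rescaled coordinates like those of Appendix B, $P$ is a polynomial on a ball of radius $\asymp1$, times a factor $\asymp1$. The measure $h^{-d}\hat\mu|_{\mathcal C}$ has density $\lesssim1$ and mass $\asymp1$ in these coordinates.

By the Remez inequality [4], the set where a nonzero polynomial of bounded degree has absolute value below a fraction $\beta$ of its maximum on the ball has volume tending to zero, uniformly, as $\beta\to0$. It follows that $P(u)^2\lesssim h^{-d}\int_{\mathcal C}P^2\,d\hat\mu$. Thus, for $\mu$-almost every $x$ and all $b$,

$$(\Phi b(x))^2\le\Lambda\Big(\|\Phi b\|_\mu^2+\frac{|b|^2}T\Big),\qquad \Lambda\lesssim h^{-d}+h^{2p+1}mT\lesssim L^d(\log L)^{4p+2}.\tag{24}$$

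Let $H_\mu$ and $H_n$ be the Gram matrices of the frozen features in the population and empirical inner products. By (24), the vector

$$Y=(H_\mu+T^{-1})^{-1/2}\big(\sigma(w_k\cdot x)\big)_{k\le m}$$

satisfies $|Y|^2\le\Lambda$ and $\|\mathbb EYY^\top\|\le1$. For such vectors, Oliveira [17, Lemma 1] shows that the empirical second moment of $n$ independent copies is within $\frac12$ of its mean in operator norm, except with probability at most $4n^2e^{-cn/\Lambda}$. By (3), this probability tends to zero. So with high probability

$$H_\mu+T^{-1}\preceq2(H_n+T^{-1}).$$

For $n=\infty$ this inequality is trivial.

Given $g$, let $b$ attain the minimum defining $\|g\|_*$. Then

$$\|g\|_\mu\lesssim\|g-\Phi b\|_\mu+\|\Phi b\|_n+\frac{|b|}{\sqrt T}\lesssim\|g\|_n+\|g\|_*.\qquad∎$$

## D Proof of Lemma 4

We may assume that $n<\infty$. For a positive trace-class operator $H$, put $\mathcal N(H)=\operatorname{tr}H(H+T^{-1})^{-1}$. This function is monotone and concave, and depends only on the nonzero eigenvalues of $H$.

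Given the inputs and $W_0$, the noise variables are independent and centered, with bounded variance. The conditional mean of $\nu^2$ is therefore $\lesssim\mathcal N(A)/n=\mathcal N(H_n)/n$.

Let $H_\pi$ be the Gram matrix of the frozen features in $L^2(\pi)$. The mean of $H_n$ over the inputs is $H_\mu\preceq CH_\pi$. The matrix $H_\pi$ has the same nonzero eigenvalues as the operator $\sum_k\sigma(w_k\cdot x)\otimes\sigma(w_k\cdot x)$ on $L^2(\pi)$, whose mean is $m\mathcal T^2$. Two applications of Jensen's inequality and (2) give

$$\mathbb E\,\mathcal N(H_n)\le\mathcal N(Cm\mathcal T^2)\lesssim\sum_{j\ge0}(1+j)^{d-1}\min\Big\{1,\Big(\frac L{1+j}\Big)^{2\gamma}\Big\}\lesssim L^d .$$

Hence $\mathbb E\nu^2\lesssim L^d/n\le L^{-2s}$.

For the second claim, condition on inputs and weights for which the conclusion of Lemma 2 holds. We have $\langle\xi^\circ,\psi\rangle_n=\langle\xi,(I+TA)^{-1}\psi\rangle_n$, and

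$$\|(I+TA)^{-1}\psi\|_n\le T^{-1/2}\|B^{-1}\psi\|_n\le\chi/\sqrt T.$$

So each of these variables is sub-Gaussian with scale $O(\chi/\sqrt{nT})$.

The set $\Psi$ contains an $n^{-p-2}$-net for $\|\cdot\|_n$ with at most $n^C$ elements. For $p\ge2$ this follows from Lipschitz continuity in $(w,v)$. For $p=1$, combine the at most $(n+1)^{d+1}$ activation patterns of a single neuron with a net in $v$.

Also $\|\xi\|_n\le n$ with high probability. A union bound over the net then gives, with high probability,

$$\sup_{\psi\in\Psi}|\langle\xi^\circ,\psi\rangle_n|\lesssim\frac\chi{\sqrt T}\sqrt{\frac{\log n}n}+n^{-p-1}.$$

By (3), $\sqrt{\log n/n}=o(L^{-s})$ and $\chi L^{-s}/\sqrt T\gtrsim L^{1/2-p-s}\ge n^{-p}$. Both terms on the right are therefore $o(\chi L^{-s}/\sqrt T)$. ∎
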